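# Maximum likelihood over all priors returns the Good-Turing estimator for power-law populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Good (1953) suggested smoothing the frequency counts of a sample by fitting the population by maximum likelihood among all possible populations, and left the analysis of this method open. The same fit, now called profile maximum likelihood, arises when an empirical Bayes procedure ranges over all species sampling priors. We determine its first-order behaviour on rare species. We consider populations with a power-law tail of index $\sigma\in(0,1)$ and no large gaps, a class containing Zipf laws and almost every draw from a two parameter Poisson-Dirichlet prior with $\sigma>0$. For each fixed frequency, the smoothed and raw counts differ by at most a power of $\log n$, although their sampling error is $n^{\sigma/2+o(1)}$. Their difference stays negligible up to frequency $a\log n$ for every $a<\sigma/4$, and the constant $\sigma/4$ is sharp. For fixed frequencies, the empirical Bayes estimators of discovery probabilities are asymptotically equivalent to the unsmoothed Good-Turing estimators. They are also equivalent to the Good-Toulmin estimators when the additional sample has size at most $\lambda_0n$, with $\lambda_0<1$. As a consequence we obtain a central limit theorem and asymptotically exact intervals for one-step discovery probabilities.

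KEYWORDS: discovery probability; empirical Bayes; Good-Toulmin estimator; Good-Turing estimator; negative dependence; power law; profile maximum likelihood; smoothing; species sampling problem.

## 1 Introduction

Consider a random sample of size $n$ from a population with species proportions $p_1\ge p_2\ge\cdots$. Let $Z_{i,n}$ be the frequency of species $i$, let $M_r$ be the number of species with frequency $r$, and put $M=(M_r)_{r\ge1}$ and $K=\sum_rM_r$. The $(m;l)$-discovery
$$\mathcal D_{n,m}(l)=\sum_{i\ge1}p_i\,\mathbb 1\{Z_{i,n+m}=l\}$$
is the probability that, after $m$ further draws, the next one belongs to a species seen $l$ times. For $m=0$ its Good-Turing estimator is
$$\check{\mathcal D}_{n,0}(l)=(l+1)\frac{M_{l+1}}{n}.\tag{1}$$

Good (1953) recommended smoothing the counts before using (1). One of his methods fits a hypothesis on the $p_i$'s by maximum likelihood and replaces $M_r$ by its fitted expectation. He regarded the fit over all possible hypotheses as the theoretically satisfying version, but could not solve the resulting problem.

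Favaro, Nipoti and Teh (2016) recalled this remark and approached smoothing through a prior on the $p_i$'s, following Lijoi et al. (2007) and Favaro et al. (2012). They showed that the two parameter Poisson-Dirichlet prior $\mathrm{PD}(\sigma,\theta)$ induces a smoothed version of (1). In applications they chose $(\sigma,\theta)$ by maximizing the marginal likelihood.

The two approaches meet when the marginal likelihood is maximized over all priors, because the maximum is attained by a point mass at Good's fitted population. We ask which smoothing this unrestricted fit produces. Write $S_r$ for the fitted expectation of $M_r$, and $\hat{\mathcal D}_{n,m}(l)$ for the posterior mean of $\mathcal D_{n,m}(l)$ under the fitted prior.

Throughout, the true population is fixed and $\sum_ip_i=1$. We assume that, for some $\sigma\in(0,1)$, some $\beta>0$ and all large $i$,
$$(\log i)^{-\beta}\le i^{1/\sigma}p_i\le(\log i)^{\beta},\qquad \frac{p_i}{p_{i+1}}\le1+\frac{(\log i)^\beta}{i}.\tag{2}$$
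Zipf laws satisfy (2). So does almost every draw from $\mathrm{PD}(\sigma,0)$, whose proportions are proportional to the $(-1/\sigma)$-th powers of the arrival times of a Poisson process. By absolute continuity the same is true of $\mathrm{PD}(\sigma,\theta)$ (Pitman and Yor, 1997).

Under (2), we prove that the unrestricted fit does essentially no smoothing of the rare species.

- For fixed $r$ and $l$, both $S_r-M_r$ and $n\{\hat{\mathcal D}_{n,0}(l)-\check{\mathcal D}_{n,0}(l)\}$ are almost surely eventually bounded by a power of $\log n$ (Theorem 1). The sampling error of $M_r$ is $n^{\sigma/2+o(1)}$.
- Smoothing begins at frequency $(\sigma/4)\log n$. The chi-squared distance between $S$ and $M$ vanishes on the frequencies $r\le a\log n$ if $a<\sigma/4$. It diverges on every range $a\log n\le r\le a'\log n$ with $\sigma/4<a<a'$ (Theorem 2).
- For fixed $l$ and $m/n\le\lambda_0<1$, the estimator $\hat{\mathcal D}_{n,m}(l)$ is equivalent to the Good-Toulmin estimator (Theorem 3).
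- For fixed $l$, the error of $\hat{\mathcal D}_{n,0}(l)$ is asymptotically normal, with an explicit variance (Corollary 1).

The fitted population is the profile maximum likelihood distribution of Orlitsky et al. (2004). Its likelihood is a permanent, and is neither additive nor concave. Anevski et al. (2017) studied its consistency. Acharya et al. (2017) and Hao and Orlitsky (2019) obtained rates for plug-in estimators by comparing them with other estimators, and Han and Shiragur (2021) extended that comparison to accuracies coarser than $n^{-1/3}$. Han (2021) proved that the comparison cannot be improved in general, and left open a sharp analysis of specific functionals. To our knowledge, no limit law was available for its discovery probabilities.

More is known about the nonparametric maximum likelihood estimator of a Poisson mixture, whose log-likelihood is additive and concave. Lambert and Tierney (1984) proved its asymptotic equivalence with the empirical proportions, for independent and identically distributed counts and under conditions on the mixing distribution. This is the closest precedent of Theorem 1. Han et al. (2025) treated that estimator as a convex relaxation of profile maximum likelihood and derived regret bounds. The preprint arXiv:2612.29396 gives local error bounds for it, up to logarithmic factors.

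Approximating the likelihood within a small factor would not give our results, since a loss of order one in log-likelihood already allows $S_1$ to move by a standard deviation. We work instead with the exact optimality conditions. Negative dependence shows that they agree, up to a relative error $n^{-\sigma+o(1)}$, with the gradient conditions of Lindsay (1983) for mixtures. The gradient has one sign, which forces it to be of the order of the *square* of the relative sampling error. Analytic continuation then transfers this gain to the counts.

Section 2 defines the estimators and derives the optimality conditions. Section 3 treats the Good-Turing estimator and the threshold, Section 4 the $(m;l)$-discovery, and Section 5 interval estimation.

## 2 Empirical Bayes estimators for discovery probabilities

Let $\nabla$ be the set of sequences $q_1\ge q_2\ge\cdots\ge0$ with $q_0=1-\sum_{i\ge1}q_i\ge0$. The mass $q_0$ is diffuse: each draw from it yields a new species, and it is included in $\mathcal D_{n,m}(0)$. Let $\mathcal L_q(M)$ be the probability of the counts $M$ under $q$.

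By Kingman (1978), $q\mapsto\mathcal L_q(M)$ is continuous on the compact set $\nabla$, and the marginal likelihood of every species sampling prior is a mixture of the $\mathcal L_q(M)$'s. The maximum over all priors is therefore attained by a point mass at some $\hat q\in\arg\max_{q\in\nabla}\mathcal L_q(M)$. For any such maximizer we set
$$S_r=n\hat q_0\mathbb 1\{r=1\}+\binom nr\sum_{i\ge1}\hat q_i^{\,r}(1-\hat q_i)^{n-r},\qquad \hat{\mathcal D}_{n,m}(l)=\mathbb E_{\hat q}[\mathcal D_{n,m}(l)\mid M].$$

We use the notation
$$L=\log n,\qquad N=n^\sigma,\qquad R=\lceil L^9\rceil,\qquad P_r(x)=e^{-x}x^r/r!.$$
The symbol $\tilde O(h)$ denotes a quantity bounded in absolute value by $L^Ch$ for all large $n$. The constant $C$ depends only on $p$ and on parameters declared fixed. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. All tail estimates follow from
$$P_r(x)\le e^{-(\sqrt x-\sqrt r)^2},\qquad P_r(x)\le xP_{r-1}(x)\le x,\qquad P_r(r)\ge\frac1{e\sqrt r},\tag{3}$$
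the last two for $r\ge1$.

By (2), $\sum_i\min(np_i,1)=\tilde O(N)$. Moreover, consecutive points $np_i$ in $[L^{-4},2R]$ are at distance $\tilde O(1/N)$. Hence
$$\text{every interval of length }L^{-3}\text{ in }[0,R+1]\text{ contains at least }N/\tilde O(1)\text{ points }np_i.\tag{4}$$
In particular, $\mu_r=\sum_iP_r(np_i)$ lies between $N/\tilde O(1)$ and $\tilde O(N)$ for $1\le r\le R$. Define the event
$$\Omega_n=\Big\{K\le2\sum_i\min(np_i,1),\quad|M_r-\mu_r|\le L\sqrt{\mu_r}\ \text{ for }1\le r\le R\Big\}.$$
If the sample size is Poisson with mean $n$, then $K$ and $M_r$ are sums of independent indicators, and $\Omega_n^c$ has negligible probability by Bernstein's inequality. Conditioning on the size being $n$ multiplies probabilities by at most $e\sqrt n$. Thus $\mathbb P(\Omega_n)\ge1-n^{-2}$ for large $n$.

A *configuration* $Y$ consists of numbers $y_j\ge0$ and a diffuse mass $d_Y\ge0$, with finite total $|Y|$. It generates independent Poisson frequencies $Z_j$ with means $y_j$, together with a Poisson number, of mean $d_Y$, of further species of frequency one. Let $Q_Y(\psi)$ be the probability that the counts equal $\psi$. Write $e_r$ for the $r$-th unit vector, with $e_0=0$, and $Y-j$ for $Y$ without species $j$. For smooth $f$ with $f(0)=0$ put
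$$\langle f,Y\rangle=\sum_jf(y_j)+d_Yf'(0).$$
Counting the species of frequency $r\ge1$ gives
$$\psi_rQ_Y(\psi)=\sum_jP_r(y_j)Q_{Y-j}(\psi-e_r)+\mathbb 1\{r=1\}\,d_YQ_Y(\psi-e_1).\tag{5}$$

Let $X$ be the configuration $(np_i)$, with no diffuse mass. Let $\hat X$ have atoms $x_i=n\hat q_i$ and diffuse mass $d=n\hat q_0$, and put $\hat\mu_r=\langle P_r,\hat X\rangle$. Since $Q_Y(M)=P_n(|Y|)\,\mathcal L_{Y/|Y|}(M)$, the configuration $\hat X$ maximizes $Q_Y(M)$ over all configurations. Conditional expectations given $M$ are the same under $\hat X$ and under $\hat q$.

Introduce a fictitious species $0$, with $x_0=0$ and $\hat X-0=\hat X$. For $i,r\ge0$ define
$$u_{i,r}=\frac{Q_{\hat X-i}(M-e_r)}{Q_{\hat X}(M)},\qquad b_r=u_{0,r},\qquad c_r=b_r-1,\qquad G(x)=\sum_{r\ge1}c_rP_r(x).$$
The posterior probability that $Z_i=r$ is $P_r(x_i)u_{i,r}$. Replacing $x_i$ by another value cannot increase the likelihood, so
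$$\sum_{r\ge0}u_{i,r}P_r(x)\le1\quad\text{for all }x\ge0,\text{ with equality at }x=x_i.\tag{6}$$
Taking $i=0$ gives $-1\le G\le0$. Taking $x=r$, and arguing in the same way with two species, gives
$$u_{i,0}\le1,\qquad u_{i,r}\le e\sqrt r\ \ (r\ge1),\qquad Q_{\hat X-i-j}(M-e_r-e_s)\le e^2n\,Q_{\hat X}(M).\tag{7}$$
As $b_r=0$ for $r>n$, we also have $|c_r|\le e\sqrt n$. Finally, stationarity in $x_i$ and in $d$ gives
$$x_i=\sum_{r\ge1}rP_r(x_i)u_{i,r},\qquad d\,c_1=0.\tag{8}$$

Our first aim is to show that $u_{i,r}$ hardly depends on $i$. Fix $r\ge0$ and $B>0$. For a configuration $Y$ let
$$T=d_Y\mathbb 1\{r=0\}+\sum_jy_j\mathbb 1\{Z_j=r,\ y_j\le B\},$$
and let $\tau_Y(\psi)$ be the conditional mean of $T$ given that the counts equal $\psi$. From (5) and $yP_r(y)=(r+1)P_{r+1}(y)$,
$$\tau_Y(\psi)Q_Y(\psi)=(r+1)(\psi_{r+1}+1)Q_Y(\psi-e_r+e_{r+1})-\sum_{j:\,y_j>B}y_jP_r(y_j)Q_{Y-j}(\psi-e_r).\tag{9}$$
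The next lemma uses the stable polynomial method for negative dependence (Borcea et al., 2009).

**Lemma 1.** Suppose that $r=0$ or $M_r\ge1$. If $M-e_s$ and $M-e_{s'}$ have positive probability under $Y$, then
$$|\tau_Y(M-e_s)-\tau_Y(M-e_{s'})|\le B.$$
If $s'=r$, then $\tau_Y(M-e_s)-\tau_Y(M-e_{s'})\ge0$.

*Proof of Lemma 1.* First let $Y$ have $k>K$ species, all $y_j>0$, and $d_Y=0$. Put $M_0=k+1-K$. Then $M-e_s$ assigns $M_a-\mathbb 1\{a=s\}$ species to each frequency $a\ge0$. Fix $s\ne r$ with $M_s\ge1$, and fix a species $j$. The polynomial
$$\prod_{h=1}^k\Big(v_hP_r(y_h)+\sum_{0\le a\le n,\ a\ne r}z_aP_a(y_h)\Big)$$
is stable, meaning that it does not vanish when all its variables have positive imaginary part. Differentiation and substitution of real values preserve stability unless they give the zero polynomial, by the Gauss-Lucas and Hurwitz theorems.

For each $a\notin\{r,s\}$, differentiate $M_a$ times in $z_a$ and set $z_a=0$. Then differentiate $M_s-1$ times in $z=z_s$, and set $v_h=1$ for $h\ne j$. The result is a stable polynomial $A(z)+v_jC(z)$.

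Up to a common positive factor, $A(0)$ and $C(0)$ are the probabilities of the counts $M-e_s$ jointly with $Z_j\ne r$ and with $Z_j=r$, respectively. Likewise $A'(0)$ and $C'(0)$ correspond to the counts $M-e_r$. We have $C(0)>0$, and stability gives $\mathrm{Im}(A/C)\ge0$ for $z$ near $0$ in the upper half-plane. Hence $(A/C)'(0)\ge0$, that is,
$$\mathbb P(Z_j=r\mid M-e_s)\ge\mathbb P(Z_j=r\mid M-e_r).$$
The differences between the two sides sum over $j$ to $M_r-(M_r-1)=1$. Therefore $0\le\tau_Y(M-e_s)-\tau_Y(M-e_r)\le B$, and both claims follow.

For a general $Y$, keep the positive atoms among its first $k$. Replace the remaining mass, increased by $1/k$, with $k$ equal atoms. As $k\to\infty$ the probabilities of all count vectors converge, also after deleting a given species. By (9) the conditional means converge as well. $\square$

From now on $B=8RL$, unless otherwise stated.

**Proposition 1.** Assume (2). On $\Omega_n$, uniformly in the indices:

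i) $d+\sum_{x_i\le B}x_i=\tilde O(N)$;

ii) if $x_i\le R/8$, then $|G(x_i)|=\tilde O(x_i/N)$, and $u_{i,r}=b_r+\tilde O(1/N)$ for $0\le r\le R$;

iii) $M_r=b_r\hat\mu_r+\tilde O(1)$ and $\hat\mu_r=\tilde O(N)$ for $1\le r\le R/64$;

iv) $S_r=\hat\mu_r+\tilde O(1)$ and $n\hat{\mathcal D}_{n,0}(r-1)=rb_{r-1}\hat\mu_r+\tilde O(1)$ for $1\le r\le L^2$.

*Proof of Proposition 1.* By (5),
$$M_r=\sum_{i\ge1}P_r(x_i)u_{i,r}+\mathbb 1\{r=1\}\,d\,b_1.\tag{10}$$
Sum (8) over the $x_i\le B$ and add $d=db_1$. By (10), the terms with $r\le4B+1$ contribute at most $(4B+1)K=\tilde O(N)$. The remaining terms are negligible by (3) and (7). This proves i).

Fix $0\le r<R$ and put $\tau_r=\tau_{\hat X}(M)$. Let $i\ge0$ satisfy $x_i\le B$, and take $Y=\hat X-i$. Conditioning on $Z_i$ writes $\tau_r$ as an average of the numbers $\tau_Y(M-e_s)+x_i\mathbb 1\{s=r\}$. By Lemma 1,
$$|\tau_Y(M-e_{r+1})-\tau_r|\le2B\qquad\text{whenever }u_{i,r+1}>0.$$
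Apply (9) with $\psi=M-e_{r+1}$ and divide by $Q_{\hat X}(M)$. For $x>B$ we have $P_r(x)\le e^{-B/2}=n^{-4R}$, so by (7) the last sum in (9) contributes at most $n^{-3R}$. We obtain
$$\big|(r+1)M_{r+1}u_{i,r}-\tau_ru_{i,r+1}\big|\le2Bu_{i,r+1}+n^{-3R}.\tag{11}$$

Some $i\ge0$ with $x_i\le B$ has $u_{i,r}\ge1/\tilde O(1)$. For $r=0$, take $i=0$. For $r\ge1$, note that in (10) the species with $x_i>B$ are negligible, the other weights total $\tilde O(N)$ by i), and $M_r\ge N/\tilde O(1)$. Using this $i$ in (11), with $u_{i,r+1}\le e\sqrt R$, gives $\tau_r\ge N/\tilde O(1)$.

Thus $\gamma_r=(r+1)M_{r+1}/\tau_r$ is at most $n$, and (11) reads
$$u_{i,r+1}=\{1+\tilde O(1/N)\}\{\gamma_ru_{i,r}+O(n^{-3R})\}.$$
Iterating at most $R$ times gives
$$u_{i,r}=\{1+\tilde O(1/N)\}\,\gamma_0\cdots\gamma_{r-1}\,u_{i,0}+O(n^{-R}).$$
Compare with the case $i=0$, in which $u_{0,0}=1$ and $b_r=\tilde O(1)$. This yields
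$$u_{i,r}=b_ru_{i,0}+\tilde O(1/N)\qquad(1\le r\le R,\ x_i\le B).\tag{12}$$

Now let $x_i\le R/8$, and insert (12) into the equality case of (6). By (3), the terms with $r>R$ are $x_i$ times a negligible quantity. Also $\sum_{r\ge1}P_r(x_i)\le x_i$. Therefore
$$1=u_{i,0}\{1+G(x_i)\}+\tilde O(x_i/N).$$
Both factors lie in $[0,1]$, so each is $1-\tilde O(x_i/N)$. Together with (12), this proves ii).

For $r\le R/64$, the species with $x_i>R/8$ contribute negligibly to (10) and to $\hat\mu_r$. So i) and ii) give iii). The same argument applies to
$$n\hat{\mathcal D}_{n,0}(l)=\sum_ix_iP_l(x_i)u_{i,l}+d\,\mathbb 1\{l=0\},$$
and gives the second part of iv). Finally, the binomial probability in $S_r$ equals $P_r(x_i)\{1+\tilde O(1/n)\}$ if $x_i\le R/8$, and it is always at most $e^rP_r(x_i)$. This gives the first part of iv). $\square$

## 3 Good-Turing estimators via maximum likelihood

Proposition 1 says that $G$ is nonpositive, that it nearly vanishes on the small atoms of $\hat X$, and that its coefficients are nearly the relative residuals $(M_r-\hat\mu_r)/\hat\mu_r$. We now integrate $G$ against the true population. Since nothing is known at high frequencies, we damp by $e^{-\eta x}$. Set
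$$\eta=L^{-7},\qquad J=\lceil6L^8\rceil,\qquad \Delta_r=\mu_r-\hat\mu_r,\qquad\bar\mu_r=\mu_r+\hat\mu_r,\qquad\|v\|^2=\sum_{r=1}^Je^{-\eta r}\frac{v_r^2}{\bar\mu_r}.$$
Define $\varepsilon_r$ by
$$\delta_r:=\langle e^{-\eta x}P_r,X\rangle-\langle e^{-\eta x}P_r,\hat X\rangle=e^{-\eta r}(\Delta_r+\varepsilon_r).$$
The next lemma shows that damping in $x$ acts almost as damping in $r$.

**Lemma 2.** Assume (2). Then $\max_{r\le J}|\varepsilon_r|/\bar\mu_r=o(1)$ and $\|\varepsilon\|=o(\|\Delta\|+1)$, uniformly in $\hat q\in\nabla$.

*Proof of Lemma 2.* Put $\ell=\sqrt{JL}$, so that $\eta\ell=O(L^{-5/2})$. Let $\kappa_r$ and $\bar\kappa_r$ be the measures on $[0,\infty)$ that integrate $f$ to $\langle fP_r,X\rangle-\langle fP_r,\hat X\rangle$ and $\langle fP_r,X\rangle+\langle fP_r,\hat X\rangle$, respectively. We first show that
$$\int e^{2|x-r|/\ell}\,\bar\kappa_r(dx)\le C\bar\mu_r\qquad(r\le J).\tag{13}$$
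Write $y=|\sqrt x-\sqrt r|$, so that $|x-r|\le y(y+2\sqrt J)$. If $y\le3\sqrt L$, then $|x-r|/\ell\le7$. Otherwise (3) gives
$$e^{2|x-r|/\ell}P_r(x)\le xe^{-y^2/2}\le xn^{-4}.$$
Since $|X|+|\hat X|=2n$ and $\bar\mu_r\ge1$, (13) follows.

Let $h_r(\zeta)=\int e^{\zeta(x-r)}\kappa_r(dx)$. Then $h(0)=\Delta$ and $\varepsilon=h(-\eta)-h(0)$. By (13), $|\varepsilon_r|\le C\eta\ell\,\bar\mu_r$, which is the first claim.

For $0\le\zeta\le1/\ell$, use the expansion $e^{\zeta x}P_r(x)=\sum_k\binom{r+k}k\zeta^kP_{r+k}(x)$, whose coefficients are nonnegative. The Cauchy-Schwarz inequality and (13) give
$$h_r(\zeta)^2\le C\bar\mu_re^{-\zeta r}\sum_{k\ge0}\binom{r+k}k\zeta^k\frac{\Delta_{r+k}^2}{\bar\mu_{r+k}}.$$
Summing over $r$ with the binomial theorem,
$$\|h(\zeta)\|^2\le C\sum_{j\ge1}\frac{\Delta_j^2}{\bar\mu_j}\,(\zeta+e^{-\zeta-\eta})^j.$$
Here $\zeta+e^{-\zeta-\eta}\le e^{-\eta}(1+3/\ell^2)$. Its $j$-th power is at most $2e^{-\eta j}$ for $j\le J$, and at most $e^{-\eta j/2}\le n^{-3}$ for $j>J$. As $\sum_j\Delta_j^2/\bar\mu_j\le2n$, we conclude that
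$$\|h(\zeta)\|\le C(\|\Delta\|+1)\qquad(0\le\zeta\le1/\ell).\tag{14}$$

It remains to pass from positive $\zeta$ to $\zeta=-\eta$. Write $h(s/\ell)=\sum_kA_ks^k$. By (13), $|(A_k)_r|\le C2^{-k}\bar\mu_r$, so $\|A_k\|\le C2^{-k}\sqrt n$. On $|s|\le1$, the Taylor polynomial of degree $D=\lceil L\rceil$ therefore has error $o(1)$.

Markov's inequality bounds the derivative of a polynomial of degree $D$ on $[0,1]$ by $2D^2$ times its supremum. It extends to vector-valued polynomials by duality. Applying it $k$ times and using (14) gives
$$\|A_k\|\le C(\|\Delta\|+1)\frac{(2D^2)^k}{k!}\qquad(k\le D).$$
At $s=-\eta\ell$ we obtain
$$\|\varepsilon\|\le C(e^{2D^2\eta\ell}-1)(\|\Delta\|+1)+o(1).$$
Since $D^2\eta\ell\to0$, the second claim follows. $\square$

**Proposition 2.** Assume (2). On $\Omega_n$,
$$\max_{r\le L^7}|\Delta_r|=\tilde O(N^{1/2}),\qquad\max_{r\le L^7}|c_r|=\tilde O(N^{-1/2}),\qquad\sup_{0\le x\le L^6}|G(x)|=\tilde O(N^{-1}).$$

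*Proof of Proposition 2.* Proposition 1 i), ii) and $dc_1=0$ give $\langle e^{-\eta x}G,\hat X\rangle=\tilde O(1)$, the species with $x_i>R/8$ being negligible. Also $|\delta_r|\le2n(1+\eta)^{-(r-1)}$, so $\sum_{r>J}|c_r\delta_r|=o(1)$. Because $G\le0$, it follows that
$$\sum_ie^{-\eta np_i}|G(np_i)|+\sum_{r\le J}c_r\delta_r=\tilde O(1).\tag{15}$$

By Proposition 1 iii), for $r\le J$ we have $c_r\hat\mu_r=\Delta_r+\nu_r$, where $\nu_r=M_r-\mu_r+\tilde O(1)=\tilde O(N^{1/2})$. We claim that
$$c_r\delta_r=e^{-\eta r}\frac{(\Delta_r+\nu_r)(\Delta_r+\varepsilon_r)}{\hat\mu_r}\ \ge\ e^{-\eta r}\,\frac{\Delta_r^2-3\nu_r^2-3\varepsilon_r^2}{2\bar\mu_r}.$$
The numerator in the middle is always at least $(\Delta_r^2-\nu_r^2-\varepsilon_r^2)/2$. If $\hat\mu_r\ge\mu_r/2$, the claim follows from $\bar\mu_r/3\le\hat\mu_r\le\bar\mu_r$. Otherwise $\Delta_r>\bar\mu_r/3$, while $\nu_r$ and $\varepsilon_r$ are $o(\bar\mu_r)$. The numerator is then positive, and we may replace $\hat\mu_r$ by $\bar\mu_r$.

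Sum over $r\le J$, and use $\|\nu\|^2=\tilde O(1)$ and Lemma 2. Then (15) becomes
$$\sum_ie^{-\eta np_i}|G(np_i)|+\frac14\|\Delta\|^2=\tilde O(1).\tag{16}$$
This gives the bound on $\Delta_r$. Consequently $\hat\mu_r\ge\mu_r/2$ for $r\le L^7$, which gives the bound on $c_r$.

By (16) and (4), every interval of length $L^{-3}$ in $[0,L^6+1]$ contains a point at which $|G|=\tilde O(1/N)$. Since $P_r'=P_{r-1}-P_r$, we have $|G^{(k)}|\le2^ke\sqrt n$. On any unit interval, $G$ is therefore within $1/n$ of a polynomial of degree $D=\lceil L\rceil$. By Markov's inequality and $2D^2L^{-3}\to0$, the supremum of this polynomial is at most twice its maximum over those points. This proves the last bound. $\square$

The bound on $G$ is the square of the bound on its coefficients, and this gap drives the next result. Its proof uses Hadamard's three-lines theorem, which Polyanskiy and Wu (2019) applied to minimax rates for unseen species.

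**Theorem 1.** Assume (2). There is a constant $C$ with the following property. For all large $n$, with probability at least $1-n^{-2}$, every maximizer $\hat q$ satisfies
$$|S_r-M_r|+n\big|\hat{\mathcal D}_{n,0}(r-1)-\check{\mathcal D}_{n,0}(r-1)\big|\le(\log n)^C\,t^{-r}\,n^{\sigma t/(1+t)}\tag{17}$$
for all $1\le r\le(\log n)^2$ and all $t\in[1/\log n,1]$. In particular, the left-hand side is at most $e(\log n)^{C+r}$.

*Proof of Theorem 1.* Work on $\Omega_n$. Let $\rho=1-L^{-2}$ and
$$g(z)=z\sum_{r\ge1}c_r(\rho z)^r.$$
By Proposition 2 and $|c_r|\le e\sqrt n$, we have $|g|=\tilde O(N^{-1/2})$ on the closed unit disc.

For $\mathrm{Re}\,s>0$,
$$\int_0^\infty G(x)e^{-sx}\,dx=\sum_{r\ge1}c_r(1+s)^{-r-1}.$$
Let $z\ne0$ lie in the disc $|z-1/2|\le1/2$, and define $s$ by $1+s=1/(\rho z)$. Then $\mathrm{Re}\,s\ge L^{-2}$, and the integral equals $\rho g(z)$. The part of the integral over $[0,L^6]$ is $\tilde O(1/N)$ by Proposition 2. The rest is negligible because $|G|\le1$. Thus $|g|=\tilde O(N^{-1})$ on this smaller disc.

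The map $\omega=1/(1-z)$ sends the unit disc to $\mathrm{Re}\,\omega\ge1/2$ and the smaller disc to $\mathrm{Re}\,\omega\ge1$. The three-lines theorem gives
$$|g(z)|\le\tilde O(1)\,N^{-\min(\mathrm{Re}\,\omega,\,1)}.$$
On the circle $|z|=t$ we have $\mathrm{Re}\,\omega\ge1/(1+t)$. Cauchy's estimate, together with $\rho^{-r}=O(1)$ and $1/t\le L$, yields
$$|c_r|\le\tilde O(1)\,t^{-r}N^{-1/(1+t)}\qquad(r\le L^2).\tag{18}$$

By Proposition 1 iii) and iv),
$$M_r-S_r=c_r\hat\mu_r+\tilde O(1),\qquad n\{\hat{\mathcal D}_{n,0}(r-1)-\check{\mathcal D}_{n,0}(r-1)\}=r(c_{r-1}-c_r)\hat\mu_r+\tilde O(1),$$
where $c_0=0$ and $\hat\mu_r=\tilde O(N)$. So (17) follows from (18). The last assertion is the case $t=1/L$. $\square$

Theorem 1 covers both Good's plug-in estimator $(l+1)S_{l+1}/n$ and the posterior mean under the fitted prior. By the Borel-Cantelli lemma, (17) holds almost surely for all large $n$.

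For the limit laws below we need to compare the sample with one of Poisson size. Take both from the same infinite sequence, with the Poisson size $n'$ independent of it. For $n/2\le k\le2n$, both $\sum_ip_i\,\mathbb P(Z_{i,k}\le L^2)$ and $\sum_inp_i^2\,\mathbb P(Z_{i,k}\le L^2)$ are $\tilde O(N/n)$. These sums bound, up to a factor 2, the expected change caused by one draw in $(M_r)_{r\le L^2}$ and in $n\mathcal D_{k,0}(l)$, for fixed $l$. Since $|n'-n|=O_P(\sqrt n)$ and $\sigma<1$, for some $c>0$,
$$\text{passing from }n\text{ to }n'\text{ changes these quantities by }O_P(N^{1/2}n^{-c})\text{ in total.}\tag{19}$$

**Theorem 2.** Assume (2), and let $\chi^2(a,a')=\sum(S_r-M_r)^2/\mu_r$, where the sum is over $r\ge1$ with $a\log n\le r\le a'\log n$.

i) If $a<\sigma/4$, then $\chi^2(0,a)=O(n^{-\delta})$ almost surely, for some $\delta>0$.

ii) If $\sigma/4<a<a'$, then $\chi^2(a,a')\to\infty$ in probability.

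*Proof of Theorem 2.* For $r\le aL$, the right-hand side of (17) is at most $n^{\phi(t)+o(1)}$, where $\phi(t)=a\log(1/t)+\sigma t/(1+t)$. We have $\phi(1)=\sigma/2$ and $\phi'(1)=\sigma/4-a>0$. So $\phi(t)<\sigma/2$ for some $t<1$. Since $\mu_r\ge N/\tilde O(1)$, this proves i).

For ii) we construct a contrast of the counts whose sampling noise $S$ cannot follow. Let $W=\{r:aL\le r\le a'L\}$ and $\alpha=(a+a')/2$. Fix $t\in(0,1)$ with $\alpha(1+t)>\sigma/2$, and put
$$\xi=\alpha L(1+t)^2/t,\qquad H=n^{\alpha(1+t)},\qquad v_r=r\,t^{r-1}\Lambda_{r-1}(\xi),$$
where $\Lambda_j$ is the $j$-th Laguerre polynomial. We use three classical facts (Szegő, 1975, Chapters 5 and 7), in which $J_0$ and $I_0$ are Bessel functions:
$$|\Lambda_j(\xi)|\le e^{\xi/2},\qquad\sum_{j\ge0}\Lambda_j(\xi)\frac{y^j}{j!}=e^yJ_0(2\sqrt{\xi y}),$$
$$\sum_{j\ge0}\Lambda_j(\xi)^2y^{2j}=\frac{e^{-2\xi y^2/(1-y^2)}}{1-y^2}\,I_0\Big(\frac{2\xi y}{1-y^2}\Big)\qquad(0<y<1).$$

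The first fact makes $\sum_{r>L^7}|v_r|$ negligible. The second shows that $V=\sum_rv_rP_r$ satisfies $|V(x)|\le xe^{-(1-t)x}$. On $\Omega_n$, Proposition 1 i) then gives
$$\sum_rv_r\Delta_r=\langle V,X\rangle-\langle V,\hat X\rangle=\tilde O(N).\tag{20}$$

For fixed $y$, the third sum equals $\exp\{2\xi y/(1+y)+O(\log L)\}$. At $y=t$ it is $H^2n^{o(1)}$, and the derivative of $2\xi y/(1+y)$ with respect to $\log y$ is $2\alpha L$. Chernoff's bound, with $y$ slightly above and slightly below $t$, therefore gives, for some $c>0$,
$$\sum_{r\notin W}(v_r/r)^2\le H^2n^{-c},\qquad s^2:=\sum_{r\in W}v_r^2\mu_r=H^2N\,n^{o(1)}.\tag{21}$$
By the choice of $t$, the ratio $H/\sqrt N$ grows as a power of $n$. Combining (20), (21), Proposition 2 and Proposition 1 iv), we get, on $\Omega_n$,
$$\sum_{r\in W}v_r(S_r-\mu_r)=o(s).\tag{22}$$

Under Poisson sampling, $\sum_{r\in W}v_rM_r$ is the sum of the independent variables $U_i=v_{Z_i}\mathbb 1\{Z_i\in W\}$. They are uniformly $o(s)$, and $\sum_i\mathbb EU_i^2=s^2$. By Jensen's inequality and (21),
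$$\sum_i(\mathbb EU_i)^2\le2\sum_iV(np_i)^2+2\sum_{r\notin W}v_r^2\mu_r=o(s^2).$$
Lindeberg's theorem, (19) and (22) show that $s^{-1}\sum_{r\in W}v_r(M_r-S_r)$ converges in law to $\mathcal N(0,1)$. By the Cauchy-Schwarz inequality, its square is at most $\chi^2(a,a')$.

Hence for each $\delta>0$ there is $\epsilon>0$, independent of $a$ and $a'$, such that $\limsup_n\mathbb P\{\chi^2(a,a')<\epsilon\}\le\delta$. Apply this to $k$ disjoint subintervals of $[a,a']$. With limiting probability at least $1-2\delta$, at least half of them contribute $\epsilon$ or more. Since $k$ and $\delta$ are arbitrary, ii) follows. $\square$

Equation (22) identifies what changes above the threshold. Along the contrast $v$, the fitted counts discard the sampling noise and agree with the true expectations. Below the threshold they retain the noise.

## 4 On empirical Bayes estimators for the $(m;l)$-discovery

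Put $\lambda=m/n$. The extrapolation formula of Good and Toulmin (1956) gives the estimator
$$\check{\mathcal D}_{n,m}(l)=\frac{(1+\lambda)^l}{n\,l!}\sum_{k\ge0}(-\lambda)^k\frac{(k+l+1)!}{k!}\,M_{k+l+1}.$$
It reduces to (1) for $m=0$, and to the usual Good-Toulmin estimator for $l=0$.

**Theorem 3.** Assume (2), and fix $l\ge0$ and $\lambda_0<1$. There is a constant $C$ with the following property. For all large $n$, with probability at least $1-n^{-2}$, every maximizer $\hat q$ satisfies
$$n\big|\hat{\mathcal D}_{n,m}(l)-\check{\mathcal D}_{n,m}(l)\big|\le(\log n)^C\,n^{\sigma\lambda/(1+\lambda)}\qquad\text{for all }0\le m\le\lambda_0n.$$

*Proof of Theorem 3.* Work on $\Omega_n$. Conditioning on the frequencies in the initial sample,
$$n\hat{\mathcal D}_{n,m}(l)=d\,\mathbb 1\{l=0\}+\sum_i\sum_{s=0}^lx_iP_s(x_i)u_{i,s}\;\mathbb P\{\mathrm{Bin}(m,x_i/n)=l-s\}.$$
The species with $x_i>R/8$ are negligible. For the others, the binomial probability equals $P_{l-s}(\lambda x_i)+\tilde O(1/n)$. Also $u_{i,s}=1+\tilde O(1/N)$, by Proposition 1 ii) and (18) with $t=1/L$.

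Using Proposition 1 i) and $\sum_sP_s(x)P_{l-s}(\lambda x)=P_l((1+\lambda)x)$, we obtain
$$n\hat{\mathcal D}_{n,m}(l)=\big\langle xP_l((1+\lambda)x),\hat X\big\rangle+\tilde O(1).$$
Expanding $e^{-\lambda x}$ shows that the bracket is $n\check{\mathcal D}_{n,m}(l)$ with each $M_r$ replaced by $\hat\mu_r$. It therefore suffices to bound
$$\sum_{r>l}\lambda^{r-l-1}r^{l+1}|\hat\mu_r-M_r|.$$
The terms with $r>L^2$ are negligible, because $\hat\mu_r,M_r\le n$ and $\lambda\le\lambda_0$. For the others, apply (17) and Proposition 1 iv) with $t=\max(\lambda,1/L)$. Then $\lambda^{r-l-1}t^{-r}\le L^{l+1}$ and $N^{t/(1+t)}\le eN^{\lambda/(1+\lambda)}$, which gives the bound. $\square$

Since $\lambda/(1+\lambda)\le\lambda_0/(1+\lambda_0)<1/2$, the bound is polynomially smaller than the sampling error $n^{\sigma/2+o(1)}$ of the counts.

## 5 Applications

Theorem 1 transfers the limit theory of the Good-Turing estimator, which goes back to Esty (1983), to the empirical Bayes estimator. Lemma 1 also controls the posterior variance under the fitted prior.

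**Corollary 1.** Assume (2).

i) For each fixed $l\ge0$,
$$\frac{n\{\hat{\mathcal D}_{n,0}(l)-\mathcal D_{n,0}(l)\}}{\sqrt{(l+1)^2M_{l+1}+(l+1)(l+2)M_{l+2}}}\ \xrightarrow{\ d\ }\ \mathcal N(0,1).$$
The same holds with $(l+1)S_{l+1}/n$ in place of $\hat{\mathcal D}_{n,0}(l)$.

ii) On $\Omega_n$, $\ n^2\,\mathrm{Var}_{\hat q}[\mathcal D_{n,0}(0)\mid M]\le2M_2+\tilde O(1)$.

*Proof of Corollary 1.* Under Poisson sampling, $(l+1)M_{l+1}-n\mathcal D_{n,0}(l)$ is the sum of the independent centred variables
$$(l+1)\mathbb 1\{Z_i=l+1\}-np_i\,\mathbb 1\{Z_i=l\}.$$
Their variances sum to $(l+1)^2\mu_{l+1}+(l+1)(l+2)\mu_{l+2}\ge N/\tilde O(1)$, and their fourth moments sum to $\tilde O(N)$. Lyapunov's theorem and (19) give the limit for the Good-Turing estimator, and $M_r/\mu_r\to1$ on $\Omega_n$ for $r\le l+2$. Theorem 1 then gives i).

For ii), apply Lemma 1 to $Y=\hat X-i$ with $r=0$ and $B=n$. It shows that, given $M$, the indicator of $Z_i=0$ has nonpositive covariance with the unseen mass of the rest of the population. Hence, by (7),
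$$n^2\,\mathrm{Var}_{\hat q}[\mathcal D_{n,0}(0)\mid M]\le\sum_ix_i^2e^{-x_i}u_{i,0}\le2\hat\mu_2.$$
Finally, $\hat\mu_2=M_2+\tilde O(1)$ by Theorem 1 and Proposition 1 iv). $\square$

### 5.1 Intervals for the probability of a new species

By Corollary 1 i), the interval
$$\hat{\mathcal D}_{n,0}(0)\pm \frac zn\sqrt{M_1+2M_2}$$
has limiting coverage $2\Phi(z)-1$, where $\Phi$ is the standard normal distribution function.

The posterior standard deviation under the fitted prior is too small for this purpose. Suppose that, in addition to (2), the sequence $(p_i)$ is regularly varying. Then $2\mu_2/\mu_1\to1-\sigma$ (Gnedin et al., 2007). By Corollary 1, the interval given by the posterior mean plus or minus $z$ posterior standard deviations has asymptotic coverage at most
$$2\Phi\Big(z\sqrt{\tfrac{1-\sigma}{2-\sigma}}\Big)-1.$$
At the nominal 95% level this is below 84% for every $\sigma\in(0,1)$.

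### 5.2 Comparison with model-based smoothing

Suppose that the population is drawn from $\mathrm{PD}(\sigma,\theta)$ with $\sigma\in(0,1)$. The posterior of $\mathcal D_{n,0}(0)$ is then Beta with parameters $(\theta+\sigma K,\,n-\sigma K)$ (Arbel et al., 2017), so its variance is asymptotic to $M_1/n^2$. The unrestricted fit has asymptotic error variance $(2-\sigma)M_1/n^2$, exactly as the raw Good-Turing estimator does. The gain from the smoothing of Favaro, Nipoti and Teh (2016) therefore comes from restricting the family of priors. Maximizing the same likelihood over all priors recovers none of it.

These results are asymptotic, and the powers of $\log n$ have not been optimized. They do not cover light-tailed populations or additional samples of size $m\ge n$, and they do not give the limit law of $S_r$ above the threshold of Theorem 2.
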